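\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\huge Selfish Power Control with RF Energy Harvesting Is Optimal in Well-Separated Path-Loss Networks: A Potential-Theoretic Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the cost of selfish behavior in a single-antenna interference channel with simultaneous wireless information and power transfer. Each source-destination pair minimizes its own transmit power subject to a signal-to-interference-plus-noise ratio (SINR) target and an energy harvesting (EH) target. Our main result concerns networks in the plane or in space with deterministic path loss of exponent $\zeta\ge2$, in which each link is at most one tenth as long as the distance from its source to any other source. For any number of pairs and any feasible targets, the Nash equilibrium (NE) is unique and coincides \emph{exactly} with the cooperative solution of minimum total power. It also minimizes the power arriving at every destination, and a distributed iteration without message passing converges to it. For arbitrary positive channel gains, we show that the worst-case loss of an NE, taken over all targets and over the total and received powers, equals the best constant in the domination principle of potential theory. For path-loss networks of arbitrary geometry, this loss is within a factor $3^\zeta$ of the loss of a subnetwork with at most three pairs.
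\end{abstract}
\begin{IEEEkeywords}
Simultaneous wireless information and power transfer, distributed power control, Nash equilibrium, price of anarchy, domination principle, inverse M-matrix.
\end{IEEEkeywords}

\section{Introduction}

Classical power control has a remarkable property. When every link selfishly uses the least power that meets its signal-to-interference-plus-noise ratio (SINR) target, the network settles at the operating point that a central controller would choose \cite{FM,Yates}. The reason is that lowering one's power never hurts anybody else. Simultaneous wireless information and power transfer (SWIPT) removes this reason. A destination with an energy harvesting (EH) target lives partly on the interference of its neighbors, so a source that lowers its power helps their decoders and starves their harvesters. It is therefore natural to ask whether a SWIPT network needs coordination.

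The cooperative problem of minimizing the total power of a SWIPT interference channel (IFC) was treated by convex relaxation in \cite{Timotheou,Shi}. Non-cooperative formulations were studied for relay networks in \cite{ChenRelay} and for multi-antenna links in \cite{Dong}. The closest work is that of Chen, Ma, Lin, Li and Vucetic \cite{Source}, who introduced the game considered here, computed its best responses, and studied the existence and uniqueness of its Nash equilibrium (NE). In simulations with two pairs, they found that the NE consumes nearly the minimum total power. There are reasons to doubt that this persists in larger networks. Radiated energy is a public good \cite{ZHZ}, and public goods games on networks can have many inefficient equilibria \cite{BK}. On directed networks, even finding an equilibrium is PPAD-hard \cite{PP}. We are not aware of an earlier result that guarantees the optimality of the NE of \cite{Source} in networks of arbitrary size.

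In this paper, we answer the question by treating transmit powers as charges and received powers as potentials. Our \emph{contributions} are the following. \textbf{(1)} For arbitrary positive gains, the worst-case loss of an NE, over all targets and over the total and received powers, is exactly the domination constant of the gain matrix (Proposition~\ref{P:poa}). \textbf{(2)} In our main result, we prove that this constant is one under deterministic path loss in $\mathbb R^2$ or $\mathbb R^3$ with exponent $\zeta\ge2$, provided each link is at most one tenth as long as the distance from its source to any other source. The NE is then the cooperative optimum, for any number of pairs and any feasible targets (Proposition~\ref{P:main}). With one twelfth in place of one tenth this holds for all $\zeta\ge1$, while no separation suffices in $\mathbb R^3$ when $\zeta<1$. \textbf{(3)} For path-loss networks with no separation assumption, we determine the loss to within a factor $3^\zeta$ (Proposition~\ref{P:geo}). \textbf{(4)} For the networks in (2), we give a distributed iteration that converges to the optimum from every starting point (Proposition~\ref{P:alg}).

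Our tools come from potential theory. The domination principle for inverse-power kernels is classical for measures of finite energy, tested on their own support \cite{Landkof}. Versions that lose a constant factor are studied in \cite{GV,QV}, and the matrix version goes back to \cite{CD}. The classical principle does not apply to a wireless network, where the charges are points and each is tested at a single displaced point, its destination. The key step of this paper shows that the principle nevertheless holds in well-separated networks, with no loss at all.

\section{System Model and Game Formulation}
This section recalls the model and the game of \cite{Source} and rewrites them in terms of received power.

\subsection{System Model}
There are $N\ge2$ single-antenna source-destination pairs, indexed by $\cN=\{1,\dots,N\}$. Source $m$ transmits with power $p_m\ge0$, and its power gain to destination $n$ is $G_{mn}>0$. Let $\bH$ be the $N\times N$ matrix with entries $H_{nm}=G_{mn}$. The power arriving at destination $n$ is
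\[
T_n=(\bH\vv p)_n=G_{nn}p_n+X_n,\qquad X_n=\sum_{m\ne n}G_{mn}p_m .
\]
We also put $H_{0m}=1$ and $\cN_0=\cN\cup\{0\}$, so that $(\bH\vv p)_0=\sum_mp_m$ denotes the total transmit power. Inequalities between vectors are componentwise over $\cN$.

Destination $n$ sends a fraction $\alpha_n\in[0,1)$ of the arriving power to a harvester of efficiency $\eta>0$ and decodes the rest. With antenna noise $\delta_n^2\ge0$, baseband noise $\sigma_n^2>0$ and targets $\gamma_n,\mathcal E_n>0$, its constraints are
\begin{equation}\label{E:con}
\frac{(1-\alpha_n)G_{nn}p_n}{(1-\alpha_n)(X_n+\delta_n^2)+\sigma_n^2}\ge\gamma_n,
\qquad \eta\alpha_nT_n\ge\mathcal E_n .
\end{equation}

When geometry is involved, the sources $s_n$ and destinations $r_n$ are $2N$ distinct points of a Euclidean space, and $d_{mn}=|s_m-r_n|$. Path loss with exponent $\zeta$ means $G_{mn}=d_{mn}^{-\zeta}$; a common factor in all gains would change nothing below. The network is \emph{$\lambda$-separated} if
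\begin{equation}\label{E:sep}
d_{nn}\le\lambda\,|s_m-s_n|\qquad\text{for all }m\ne n .
\end{equation}
This condition restricts neither the number of pairs nor the ratio between different link lengths.

\subsection{Game Formulation}
The game consists of the following elements.
\begin{itemize}
\item \textit{Players}: the pairs $n\in\cN$.
\item \textit{Actions}: any $(p_n,\alpha_n)$ that satisfies \eqref{E:con}, given the other powers.
\item \textit{Costs}: pair $n$ pays $p_n$.
\end{itemize}
A vector $\vv p$ is \emph{feasible} if some splitting ratios make \eqref{E:con} hold for all $n$, and the targets are feasible if such a vector exists. An NE is a feasible profile at which no pair can lower its own cost. The \emph{cooperative problem} is to minimize $\sum_np_n$ over all feasible profiles. Define $Y_n=\mathcal E_n/\eta$, $\theta_n=\gamma_n/(1+\gamma_n)$, $\beta_n=\theta_n/G_{nn}$ and
\begin{equation}\label{E:phi}
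\phi_n(T)=\beta_n\Big(\delta_n^2+\frac{\sigma_n^2T}{T-Y_n}\Big),\qquad T>Y_n .
\end{equation}
The function $\phi_n$ is positive and strictly decreasing, and it tends to infinity as $T\downarrow Y_n$.

\begin{proposition}\label{P:ne}
A vector $\vv p$ is feasible if and only if
\begin{equation}\label{E:feas}
T_n>Y_n\quad\text{and}\quad p_n\ge\beta_nT_n+\phi_n(T_n),\qquad\forall n\in\cN .
\end{equation}
It is the power vector of an NE if and only if, in addition, $p_n=\beta_nT_n+\phi_n(T_n)$ for all $n$. In that case $\alpha_n=Y_n/T_n$. An NE exists whenever the targets are feasible.
\end{proposition}
\begin{proof}
The EH constraint requires $\alpha_n\ge Y_n/T_n$, and the SINR is strictly decreasing in $\alpha_n$ when $p_n>0$. Hence \eqref{E:con} can be met exactly when $T_n>Y_n$ and
\[
G_{nn}p_n\ge\gamma_n\Big(X_n+\delta_n^2+\frac{\sigma_n^2T_n}{T_n-Y_n}\Big).
\]
For fixed $X_n$, the right side is positive, decreases in $p_n$, and blows up as $T_n\downarrow Y_n$. The best response is therefore the unique $p_n$ giving equality. It is continuous in $X_n$, and it forces $\alpha_n=Y_n/T_n$. Substituting $X_n=T_n-G_{nn}p_n$ gives the first two claims.

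The last claim is stated in \cite[Prop.~2]{Source}, and we include an argument. Let $\vv\Omega$ have zero diagonal and off-diagonal entries $\gamma_nG_{mn}/G_{nn}$. A feasible vector is positive and satisfies $\vv p>\vv\Omega\vv p$, so the spectral radius $\rho(\vv\Omega)$ is less than one. Trying $\alpha_n=1/2$ shows that the best responses to any $\vv p$ are at most $\vv\Omega\vv p+\vv u$, where $u_n=(2Y_n+\gamma_n\delta_n^2+2\gamma_n\sigma_n^2)/G_{nn}$. They thus map the box $[\vv 0,(\bI-\vv\Omega)^{-1}\vv u]$ into itself, and Brouwer's theorem applies.
\end{proof}

We do not use the uniqueness statement of \cite{Source}. Its proof bounds the absolute slope of the best response, $|\partial(G_{nn}p_n)/\partial X_n|$, by $\gamma_n$. This requires $\gamma_n\ge1$ in general, because the slope can approach $-1$ (see Section~\ref{S:lattice}).

\section{Efficiency of the NE}
We first express the loss due to selfishness through the gain matrix alone. We then evaluate it in separated networks and in general path-loss networks, and finally show how the optimum can be reached.

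\subsection{The Exact Price of Anarchy}
Fix the gains, the noise powers and $\eta$. We measure inefficiency by
\begin{equation}\label{E:poa}
\mathrm{PoA}(\bH)=\sup\ \max_{x\in\cN_0}\frac{(\bH\vv p^\star)_x}{(\bH\vv p)_x},
\end{equation}
where the supremum runs over all feasible targets, all NEs $\vv p^\star$ and all feasible $\vv p$ for those targets. The term $x=0$ is the usual price of anarchy for total power. The other terms compare the power arriving at each destination.

The \emph{domination constant} $\kappa(\bH)$ is the least $\kappa$ such that, for all $\vv\mu,\vv\nu\ge\vv0$,
\begin{equation}\label{E:dom}
(\bH\vv\mu)_n\le(\bH\vv\nu)_n\ \ \forall n\in\supp\vv\mu
\quad\Longrightarrow\quad
(\bH\vv\mu)_x\le\kappa\,(\bH\vv\nu)_x\ \ \forall x\in\cN_0 .
\end{equation}
Taking $\vv\mu=\vv\nu$ gives $\kappa(\bH)\ge1$, and $\kappa(\bH)$ is finite because the gains are positive.

\begin{proposition}\label{P:poa}
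For every positive gain matrix, $\mathrm{PoA}(\bH)=\kappa(\bH)$. Moreover, suppose that $\vv\mu\ne\vv0$ and $\vv\nu$ satisfy the hypothesis of \eqref{E:dom}. Then there are targets with an NE arbitrarily close to $\vv\mu$ and a feasible vector arbitrarily close to $\vv\nu$.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

The definition of $\kappa$ involves neither targets nor noise. Near the boundary of feasibility, the SINR constraints amplify a change in one power by an arbitrarily large factor. Proposition~\ref{P:poa} shows that this feedback adds nothing to the worst-case loss.

\subsection{Optimality of the NE in Separated Networks}
A nonnegative matrix is an \emph{inverse M-matrix} if it is nonsingular and its inverse has no positive off-diagonal entry. We need the following known facts.

\begin{theorem}\label{T:known}
Let $\bU$ be a nonsingular matrix with positive entries.
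\begin{enumerate}
\item[(i)] (\cite{CD}; \cite[Thm.~3.2]{DMS}) $\bU$ is an inverse M-matrix if and only if, for every real vector $\vv w$,
\begin{equation}\label{E:DP}
(\bU\vv w)_n\le0\ \text{ whenever }w_n>0\quad\Longrightarrow\quad\bU\vv w\le\vv0 .
\end{equation}
\item[(ii)] (\cite{SChen}) If $\bU$ is an inverse M-matrix, then so is its entrywise power $[U_{nm}^{\,r}]$ for every real $r\ge1$.
\item[(iii)] (\cite[Ch.~6]{BP}) If $\bU$ is an inverse M-matrix, then $\mathbf W\bU+\bU^T\mathbf W$ is positive definite for some positive diagonal matrix $\mathbf W$.
\end{enumerate}
\end{theorem}

We can now state the main result. It allows direct gains above the path-loss value.

\begin{proposition}\label{P:main}
Consider a $\lambda$-separated network in $\mathbb R^3$ (in particular, a planar one), with $G_{mn}=d_{mn}^{-\zeta}$ for $m\ne n$ and $G_{nn}\ge d_{nn}^{-\zeta}$. Assume that either
\[
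\zeta\ge2\ \text{ and }\ \lambda=\tfrac1{10},\qquad\text{or}\qquad\zeta\ge1\ \text{ and }\ \lambda=\tfrac1{12}.
\]
Then $\bH$ is an inverse M-matrix and $\mathrm{PoA}(\bH)=1$. For all feasible targets, the following hold.
\begin{enumerate}
\item[(a)] The game has exactly one NE $(\vv p^\star,\vv\alpha^\star)$.
\item[(b)] This NE is the unique solution of the cooperative problem.
\item[(c)] Every feasible $\vv p$ satisfies $\bH\vv p^\star\le\bH\vv p$. It also satisfies
\[
\sum_mp_m^\star|y-s_m|^{-\zeta}\le\sum_mp_m|y-s_m|^{-\zeta}
\]
at every point $y\in\mathbb R^3$ such that $|y-s_n|>d_{nn}/\lambda$ for all $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

Thus a controller with full channel knowledge cannot save any power. By (c), it cannot reduce the interference to an outside receiver located away from the links either. The idea of the proof is that the inverse-square law is harmonic in $\mathbb R^4$. The maximum principle in that space localizes any violation of \eqref{E:DP} near a single source, where Harnack's inequality rules it out. The interference of the other links is never summed, which is why $N$ does not appear.

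\subsection{Networks of Arbitrary Geometry}
Without separation the NE can be inefficient, but most of the loss is already visible on three pairs. With the convention $d_{m0}=1$ for all $m$, define
\begin{equation}\label{E:chi}
\chi=\max\Big\{\frac{d_{nn}\,d_{mx}}{d_{mn}\,d_{nx}}:\ n,m\in\cN,\ x\in\cN_0,\ m\ne n,\ x\ne n\Big\}.
\end{equation}

\begin{proposition}\label{P:geo}
Let $G_{mn}=d_{mn}^{-\zeta}$ for all $m,n$, with any $\zeta>0$ and in any Euclidean dimension. Then
\begin{equation}\label{E:geo}
\max\{1,\chi\}^\zeta\le\mathrm{PoA}(\bH)\le(2+\chi)^\zeta .
\end{equation}
Suppose that shadowing changes the gains to $\hat G_{mn}\ge G_{mn}$, with $\hat G_{mn}\le FG_{mn}$ for $m\ne n$. Then $\mathrm{PoA}(\hat\bH)\le F^2\,\mathrm{PoA}(\bH)$.
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

The two sides of \eqref{E:geo} differ by at most $3^\zeta$, and the lower bound holds already for the subnetwork of at most three pairs that attains $\chi$. As an example, suppose that every source and its destination are each other's nearest partners, i.e., $d_{nn}\le\min\{d_{mn},d_{nm}\}$. For $x\in\cN$ we have $d_{mx}\le d_{mn}+d_{nn}+d_{nx}$, so $\chi\le3$. The loss is then at most $5^\zeta$ for any number of pairs.

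\subsection{Reaching the Optimum in a Distributed Manner}
Simultaneous best responses can be unstable even in the networks of Proposition~\ref{P:main} (Section~\ref{S:lattice}). We therefore let each pair update the term $\beta_nT_n$ of its power at once, in the manner of \cite{FM}, and update the term $\phi_n$ slowly, by a forward-backward step \cite{LM}. Pair $n$ stores a number $b_n^k$. In round $k$ it measures $T_n^k=(\bH\vv p^k)_n$ and, given a common step size $\varepsilon_k>0$, finds $\tau_n>Y_n$ with
\begin{equation}\label{E:tau}
\phi_n(\tau_n)-\varepsilon_k\tau_n=b_n^k-\varepsilon_kT_n^k .
\end{equation}
The left side decreases from $+\infty$ to $-\infty$, so $\tau_n$ is unique. It is found by solving a quadratic equation. The pair then sets
\begin{equation}\label{E:upd}
b_n^{k+1}=\phi_n(\tau_n),\qquad p_n^{k+1}=\beta_nT_n^k+b_n^{k+1},\qquad\alpha_n^{k+1}=Y_n/\tau_n .
\end{equation}
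Only its own parameters and its own received power are used.

\begin{proposition}\label{P:alg}
Under the assumptions of Proposition~\ref{P:main}, let the targets be feasible. If $\varepsilon_k\to0$ and $\sum_k\varepsilon_k=\infty$, then $(\vv p^k,\vv\alpha^k)$ converges to the cooperative optimum from every initial state. There is also an $\bar\varepsilon>0$, depending on the gains and targets, such that the powers converge geometrically for every constant step size $\varepsilon\le\bar\varepsilon$.
\end{proposition}
\begin{proof}
See Appendix D.
\end{proof}

In particular, the choice $\varepsilon_k=1/(k+1)$ needs no knowledge of the network.

\section{Examples}
In this section, we examine the scope of Proposition~\ref{P:main} and the need for its assumptions. By Proposition~\ref{P:poa}, a pair $\vv\mu,\vv\nu$ that violates \eqref{E:dom} with $\kappa=1$ yields an inefficient NE. We write $\vv e_n$ for the unit vectors.

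\subsection{Separation Does Not Make the Coupling Weak}\label{S:lattice}
Place sources on a $k\times k\times k$ grid of spacing $10$, with links of length one and $\zeta=2$. Then $H_{nn}=1$, while every off-diagonal row sum of $\bH$ is at least $(k^3-1)/(300k^2)$, which is unbounded in $k$. Take $\vv p=\vv1$. For any $Y_n\in(0,T_n)$, equality in \eqref{E:feas} determines a $\theta_n\in(0,1)$, and with these targets $\vv p$ is the NE. It is optimal, although each destination draws only a fraction $O(1/k)$ of its energy from its own source.

Now let $Y_n\uparrow T_n$. Then $\theta_n$ is of order $T_n-Y_n$, so $g_n=G_{nn}(\beta_n+\phi_n'(T_n))\to-\infty$. The slope of the best response is $g_n/(1-g_n)$, which tends to $-1$. The Jacobian of the best-response map therefore tends to $\bI-\bH$, whose spectral radius exceeds one for large $k$. Hence this map need not be a contraction in any norm.

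\subsection{Small Cross Gains Are Not Enough}
Fix $0<\epsilon<1$. Let $H_{nn}=1$ and $H_{n1}=\epsilon$ for $n\ge2$, and let all other gains be $\epsilon/N$. The vectors $\vv\mu=\sum_{n\ge2}\vv e_n$ and $\vv\nu=(2/\epsilon)\vv e_1$ satisfy the hypothesis of \eqref{E:dom}. The worst-case loss in total power is thus at least $\epsilon(N-1)/2$. So Proposition~\ref{P:main} depends on the geometry of path loss, and not merely on each cross gain being small.

\subsection{The Separation Constant}
Put three sources at $-1,0,1$ on a line, with each destination at distance $\lambda<1$ to the left of its source. This network is $\lambda$-separated and has $\chi\ge\lambda(2-\lambda)/(1-\lambda)^2$. By \eqref{E:geo}, $\mathrm{PoA}(\bH)>1$ for every $\zeta$ once $\lambda>1-1/\sqrt2\approx0.293$. For $\zeta\ge2$, the constant $1/10$ is therefore within a factor three of the largest one that guarantees $\mathrm{PoA}(\bH)=1$. For $\lambda>1/2$, the term $x=0$ of \eqref{E:chi} exceeds one, and the total power itself can be suboptimal.

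\subsection{The Path-Loss Exponent}
Let $0<\zeta<1$ and fix any $\lambda>0$. Choose $M$ sources on the unit sphere of $\mathbb R^3$ that become equidistributed as $M\to\infty$ and have mutual distances at least $c/\sqrt M$, for a constant $c>0$. Put $r_n=(1+\ell)s_n$ with $\ell=\lambda c/\sqrt M$, and add one link of length $\ell$ whose source is the center. For large $M$ the network is $\lambda$-separated.

Let $\vv\mu$ give power $1/M$ to each source on the sphere. Since $|r_n-s_m|\ge|s_n-s_m|$, we have, uniformly on $\supp\vv\mu$,
\[
(\bH\vv\mu)_n\le\frac{\ell^{-\zeta}}M+\frac1M\sum_{m\in\supp\vv\mu\setminus\{n\}}|s_n-s_m|^{-\zeta}=J+o(1),
\qquad J=\int_0^2t^{-\zeta}\,\frac t2\,dt=\frac{2^{1-\zeta}}{2-\zeta}<1 .
\]
Indeed, only $O(Mt^2)$ other sources lie within any distance $t$ of $s_n$, so they contribute $O(t^{2-\zeta})$, and equidistribution handles the rest. The central source alone delivers as much with power $J+o(1)$. The worst-case loss in total power is thus at least $1/J-o(1)>1$. Hence the threshold $\zeta=1$ in Proposition~\ref{P:main} is sharp in $\mathbb R^3$.

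\section{Conclusion}
We showed that the worst-case inefficiency of the SWIPT power control game equals the domination constant of its gain matrix. In well-separated path-loss networks with $\zeta\ge1$ this constant is one, so selfish pairs attain the cooperative optimum, and they can find it from local measurements. In other path-loss networks the loss is determined by three pairs up to a factor $3^\zeta$, and bounded shadowing costs a bounded factor. Under Rayleigh fading, Proposition~\ref{P:poa} applies to each realization, but exact optimality is not claimed. The best separation constant and the joint design of beamformers remain open.

\section*{Appendix A\\Proof of Proposition \ref{P:poa}}
\emph{Upper bound.} Let $\vv p^\star$ be an NE and let $\vv p$ be feasible, with received powers $T_n^\star$ and $T_n$. The function $\beta_n+\phi_n(T)/T$ is strictly decreasing, a form of the scalability used in \cite{Yates}. Proposition~\ref{P:ne} therefore gives
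\begin{equation}\label{E:scal}
T_n^\star>T_n\quad\Longrightarrow\quad p_n^\star/T_n^\star<p_n/T_n .
\end{equation}
Write $\kappa=\kappa(\bH)$ and $c=\max\{\kappa,\ \max_{n\in\cN}T_n^\star/T_n\}\ge1$. Let $\vv\mu$ and $\vv\nu$ be the positive and negative parts of $\vv p^\star-c\vv p$. Then $\vv p^\star-c\vv p=\vv\mu-\vv\nu$ and $\vv0\le\vv\nu\le c\vv p$.

If $T_n^\star>T_n$, then \eqref{E:scal} gives $p_n^\star<cp_n$. Hence every $n\in\supp\vv\mu$ has $T_n^\star\le T_n$, and for such $n$,
\[
(\bH\vv\mu)_n-(\bH\vv\nu)_n=T_n^\star-cT_n\le-(c-1)T_n\le-\frac{c-1}{c}(\bH\vv\nu)_n .
\]
So $\vv\mu$ and $\vv\nu/c$ satisfy the hypothesis of \eqref{E:dom}. It follows that
\begin{equation}\label{E:key}
(\bH\vv p^\star)_x-c(\bH\vv p)_x\le\Big(\frac\kappa c-1\Big)(\bH\vv\nu)_x,\qquad\forall x\in\cN_0 .
\end{equation}
Suppose that $c>\kappa$. Then $T_j^\star=cT_j>T_j$ for some $j\in\cN$, and \eqref{E:scal} gives $\nu_j>0$. At $x=j$, the left side of \eqref{E:key} is zero and the right side is negative, a contradiction. Therefore $c=\kappa$, and \eqref{E:key} yields $\mathrm{PoA}(\bH)\le\kappa$.

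\emph{Lower bound.} Let $\vv\mu\ne\vv0$ and $\vv\nu$ satisfy the hypothesis of \eqref{E:dom}, so that $\vv\nu\ne\vv0$. For $0<\epsilon<1$, put $\vv p^\star=\vv\mu+\epsilon^2\vv1$ and $\vv p=\vv\nu+\epsilon\vv1$. Given any $Y_n\in(0,T_n^\star)$, define
\[
\theta_n=\frac{G_{nn}p_n^\star}{T_n^\star+\delta_n^2+\sigma_n^2T_n^\star/(T_n^\star-Y_n)}\in(0,1).
\]
By Proposition~\ref{P:ne}, $\vv p^\star$ is an NE for the corresponding targets. It remains to choose the $Y_n$ so that $\vv p$ satisfies \eqref{E:feas}.

For $n\notin\supp\vv\mu$, take $Y_n=\frac12\min\{T_n,T_n^\star\}$. Then $\beta_n\le\epsilon^2/\sigma_n^2$, so
\[
\beta_nT_n+\phi_n(T_n)\le\epsilon^2(T_n+\delta_n^2+2\sigma_n^2)/\sigma_n^2\le\epsilon\le p_n
\]
for all small $\epsilon$. For $n\in\supp\vv\mu$ we have $T_n>T_n^\star$. With $\epsilon$ fixed, let $Y_n\uparrow T_n^\star$. Then $\beta_n\to0$ while $T_n/(T_n-Y_n)$ stays bounded, so \eqref{E:feas} eventually holds. This proves the second assertion. Letting $\epsilon\to0$ gives $\mathrm{PoA}(\bH)\ge(\bH\vv\mu)_x/(\bH\vv\nu)_x$ for all $x\in\cN_0$, and hence $\mathrm{PoA}(\bH)\ge\kappa$. \hfill$\square$

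\section*{Appendix B\\Proof of Proposition \ref{P:main}}
Let $(q,\lambda)=(2,\frac1{10})$ or $(1,\frac1{12})$, according to the case, so that $\zeta\ge q$. Put $L_n=d_{nn}/\lambda$. By \eqref{E:sep},
\begin{equation}\label{E:L}
|s_m-s_n|\ge\max\{L_m,L_n\}\qquad(m\ne n).
\end{equation}
We regard $\mathbb R^3$ as a subspace of $\mathbb R^{q+2}$, where $|y-s|^{-q}$ is harmonic in $y\ne s$. We use Harnack's inequality \cite[Ch.~3]{ABR}: if $h\ge0$ is harmonic in the ball of $\mathbb R^{q+2}$ with center $s$ and radius $R$, and $|y-s|=tR$ with $t<1$, then
\begin{equation}\label{E:harn}
\frac{1-t}{(1+t)^{q+1}}\,h(s)\le h(y)\le\frac{1+t}{(1-t)^{q+1}}\,h(s).
\end{equation}

\emph{Step 1: If $U_{nm}=d_{mn}^{-q}$ for $m\ne n$ and $U_{nn}\ge0.99\,d_{nn}^{-q}$, then $\bU$ satisfies \eqref{E:DP}.}

Let $\vv w$ satisfy the hypothesis of \eqref{E:DP}. We may assume that $\mathcal P=\{n:w_n>0\}$ is nonempty. Define
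\[
u(y)=\sum_{m:\,w_m\ne0}w_m|y-s_m|^{-q},\qquad
E=\{y\in\mathbb R^{q+2}:\ |y-s_n|\ge L_n/3\ \ \forall n\in\mathcal P\},
\]
and let $M=\sup_Eu$. Since $u$ vanishes at infinity, $0\le M<\infty$.

For each $n\in\cN$, put $R_n=2L_n/3$. By \eqref{E:L}, the closed ball with center $s_n$ and radius $R_n$ contains no other source. Its boundary sphere lies in $E$, because $R_n+L_m/3\le|s_m-s_n|$ for $m\ne n$. Consider
\[
h_n(y)=M-\sum_{m\ne n}w_m|y-s_m|^{-q}-w_nR_n^{-q}.
\]
This function is harmonic in a neighborhood of the ball and equals $M-u\ge0$ on its boundary. Hence $h_n\ge0$ in the ball. The destination $r_n$ lies at distance $tR_n$ from $s_n$, where $t=3\lambda/2$, and
\begin{equation}\label{E:hr}
h_n(r_n)=M-(\bU\vv w)_n+w_n\big(U_{nn}-R_n^{-q}\big).
\end{equation}
Note also that $U_{nn}-R_n^{-q}\ge(0.99\,t^{-q}-1)R_n^{-q}>0$.

Suppose that $M>0$. All poles of $u$ in $E$ have negative coefficients, so $u$ is subharmonic in a neighborhood of $E$. By the maximum principle, $M$ is attained on the boundary of $E$. Thus $u(y_0)=M$ at a point with $|y_0-s_n|=L_n/3=R_n/2$ for some $n\in\mathcal P$. For this $n$, the definition of $h_n$ and \eqref{E:hr} give
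\[
h_n(y_0)=(2^q-1)\,w_nR_n^{-q},\qquad h_n(r_n)>(0.99\,t^{-q}-1)\,w_nR_n^{-q}.
\]
Apply the upper bound in \eqref{E:harn} at $r_n$ and the lower bound at $y_0$. After dividing by $w_nR_n^{-q}>0$, we get
\begin{equation}\label{E:num}
0.99\,t^{-q}-1<\frac{1+t}{(1-t)^{q+1}}\cdot2\Big(\frac32\Big)^{q+1}(2^q-1).
\end{equation}
For $q=2$ and $t=3/20$, the left side is $43$ and the right side is $186300/4913<38$. For $q=1$ and $t=1/8$, the left side is $6.92$ and the right side is $324/49<6.62$. Both cases are contradictory, so $M=0$.

Finally, let $n\notin\mathcal P$. From \eqref{E:hr} and $h_n(r_n)\ge0$ we obtain $(\bU\vv w)_n\le w_n(U_{nn}-R_n^{-q})\le0$. This proves \eqref{E:DP}.

\emph{Step 2: Call $\bH'$ admissible if $H'_{nm}=d_{mn}^{-\zeta}$ for $m\ne n$ and $H'_{nn}>0.99\,d_{nn}^{-\zeta}$. Every admissible matrix is an inverse M-matrix.}

Let $U_{nm}=(H'_{nm})^{q/\zeta}$. Since $q/\zeta\le1$, we have $U_{nn}>0.99\,d_{nn}^{-q}$. So Step~1 applies to $\bU$, and also to $\bU-\epsilon\bI$ for a small $\epsilon>0$. If $\bU\vv w=\vv0$, then $(\bU-\epsilon\bI)\vv w=-\epsilon\vv w$ is negative wherever $\vv w$ is positive, and \eqref{E:DP} gives $\vv w\ge\vv0$. The same holds for $-\vv w$, so $\vv w=\vv0$. Thus $\bU$ is nonsingular, and it is an inverse M-matrix by Theorem~\ref{T:known}(i). Theorem~\ref{T:known}(ii) with $r=\zeta/q$ gives the claim.

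\emph{Step 3: Let $\bH'$ be admissible, and suppose that $(\bH'\vv w)_n\le0$ whenever $w_n>0$. Then}
\begin{equation}\label{E:field}
\bH'\vv w\le\vv0,\qquad\sum_mw_m|y-s_m|^{-\zeta}\le0,\qquad\sum_mw_m\le0,
\end{equation}
\emph{where $y\in\mathbb R^3$ is any point with $|y-s_n|>L_n$ for all $n$.}

Add an auxiliary pair with path-loss gains, whose destination is $y$ and whose source is very close to $y$. The enlarged network is still $\lambda$-separated. Steps~1 and~2 hold for any number of pairs, so the enlarged matrix satisfies \eqref{E:DP}. Applying this to $(\vv w,0)$ gives the first two inequalities. Multiplying the second by $|y|^\zeta$ and letting $|y|\to\infty$ gives the third.

\emph{Step 4: All entries of $\vv1^T\bH^{-1}$ are positive.}

For a small $\epsilon>0$, the matrix $\bH'=\bH-\epsilon\bI$ is admissible. Applying \eqref{E:field} to $\vv w=-(\bH')^{-1}\vv e_m$ for each $m$ shows that the nonzero row vector $\vv1^T(\bH')^{-1}$ is nonnegative. Moreover,
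\[
\vv1^T\bH^{-1}=\vv1^T(\bH')^{-1}\big(\bI+\epsilon(\bH')^{-1}\big)^{-1}.
\]
The matrix $\bI+\epsilon(\bH')^{-1}$ is a nonsingular M-matrix, and it is irreducible because $\bH'$ has positive entries. Its inverse is therefore entrywise positive \cite[Ch.~6]{BP}, which gives the claim.

\emph{Step 5: Conclusion.}

The matrix $\bH$ is admissible, so it is an inverse M-matrix. If $\vv\mu,\vv\nu$ satisfy the hypothesis of \eqref{E:dom}, then Step~3 applies to $\vv w=\vv\mu-\vv\nu$. Hence $\kappa(\bH)=1$, and $\mathrm{PoA}(\bH)=1$ by Proposition~\ref{P:poa}.

An NE $\vv p^\star$ exists by Proposition~\ref{P:ne}, and every NE satisfies $\bH\vv p^\star\le\bH\vv p$ for all feasible $\vv p$. Two NEs thus have the same received powers, and they coincide because $\bH$ is nonsingular. This proves (a). For a feasible $\vv p\ne\vv p^\star$, the vector $\bH(\vv p-\vv p^\star)$ is nonnegative and nonzero, so Step~4 gives
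\[
\vv1^T(\vv p-\vv p^\star)=(\vv1^T\bH^{-1})\,\bH(\vv p-\vv p^\star)>0 .
\]
Since $\vv p^\star$ determines the splitting ratios, this proves (b). Step~3 with $\vv w=\vv p^\star-\vv p$ proves (c). \hfill$\square$

\section*{Appendix C\\Proof of Proposition \ref{P:geo}}
By Proposition~\ref{P:poa}, it suffices to bound $\kappa$.

\emph{Lower bound.} The vectors $\vv\mu=\vv e_n/H_{nn}$ and $\vv\nu=\vv e_m/H_{nm}$ satisfy the hypothesis of \eqref{E:dom}, and
\[
\frac{(\bH\vv\mu)_x}{(\bH\vv\nu)_x}=\frac{H_{xn}H_{nm}}{H_{nn}H_{xm}}=\Big(\frac{d_{nn}d_{mx}}{d_{mn}d_{nx}}\Big)^\zeta .
\]
This is the ratio in the path product condition for inverse M-matrices \cite{JS}.

\emph{Upper bound.} We adapt the inversion and nearest-point argument for quasi-metric kernels \cite[Lemmas~3.3 and~3.5]{QV} to displaced destinations. Let $\vv\mu\ne\vv0$ and $\vv\nu$ satisfy the hypothesis of \eqref{E:dom}, and let $\mathcal A=\supp\vv\mu$. Fix $x\in\cN_0\setminus\mathcal A$; for $x\in\mathcal A$ there is nothing to prove. The map
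\[
\omega_m\mapsto\frac1{H_{mm}}\max\Big\{0,\ H_{xm}-\sum_{i\in\mathcal A\setminus\{m\}}\omega_iH_{im}\Big\},\qquad m\in\mathcal A,
\]
is continuous and sends the box $\prod_{m\in\mathcal A}[0,H_{xm}/H_{mm}]$ into itself. Let $\vv\omega$ be a fixed point and let $\mathcal S\ne\emptyset$ be its support. For $m\in\cN$, define
\[
f_m=\sum_{i\in\mathcal S}\omega_i\frac{H_{im}}{H_{xm}}=\sum_{i\in\mathcal S}\omega_i\Big(\frac{d_{mx}}{d_{mi}}\Big)^\zeta .
\]
Then $f_m\ge1$ on $\mathcal A$ and $f_m=1$ on $\mathcal S$. We claim that $f_m\le(2+\chi)^\zeta$ for every $m\notin\mathcal S$ as well.

If $x=0$, let $D(y,z)=|y-z|$. Otherwise let $D(y,z)=|y-z|/(|y-r_x||z-r_x|)$, which is the distance between the images of $y$ and $z$ under inversion about $r_x$. In both cases $D$ is a metric. Choose $j\in\mathcal S$ to minimize $D(s_m,r_j)$. By \eqref{E:chi}, $D(s_j,r_j)\le\chi D(s_m,r_j)$. Hence, for all $i\in\mathcal S$,
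\[
D(s_j,r_i)\le D(s_j,r_j)+D(r_j,s_m)+D(s_m,r_i)\le(2+\chi)D(s_m,r_i).
\]
This says that $d_{mx}/d_{mi}\le(2+\chi)\,d_{jx}/d_{ji}$. So $f_m\le(2+\chi)^\zeta f_j=(2+\chi)^\zeta$, as claimed. Consequently,
\[
(\bH\vv\mu)_x\le\sum_mf_mH_{xm}\mu_m=\sum_{i\in\mathcal S}\omega_i(\bH\vv\mu)_i
\le\sum_{i\in\mathcal S}\omega_i(\bH\vv\nu)_i=\sum_mf_mH_{xm}\nu_m\le(2+\chi)^\zeta(\bH\vv\nu)_x .
\]

\emph{Shadowing.} It is enough to verify \eqref{E:dom} for disjoint supports, since the componentwise minimum of $\vv\mu$ and $\vv\nu$ can be subtracted from both and then added back. Let such $\vv\mu,\vv\nu$ satisfy the hypothesis for $\hat\bH$. On $\supp\vv\mu$ we have $\nu_n=0$, so
\[
(\bH\vv\mu)_n\le(\hat\bH\vv\mu)_n\le(\hat\bH\vv\nu)_n\le F(\bH\vv\nu)_n .
\]
For $x\in\cN_0\setminus\supp\vv\mu$, it follows that $(\hat\bH\vv\mu)_x\le F(\bH\vv\mu)_x\le F^2\kappa(\bH)(\hat\bH\vv\nu)_x$. For $x\in\supp\vv\mu$, the required bound follows from the hypothesis. \hfill$\square$

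\section*{Appendix D\\Proof of Proposition \ref{P:alg}}
Let $\bB=\operatorname{diag}(\beta_n)$ and $b_n^\star=\phi_n(T_n^\star)$, so that $\vv p^\star=\bB\vv T^\star+\vv b^\star$. Since $\vv T^\star>\bH\bB\vv T^\star$, we have $\rho(\bH\bB)<1$. The matrix
\[
\bK=(\bI-\bH\bB)^{-1}\bH=(\bH^{-1}-\bB)^{-1}
\]
is then positive, and its inverse has no positive off-diagonal entry. By Theorem~\ref{T:known}(iii), there are an inner product $\langle\vv x,\vv y\rangle=\sum_nW_nx_ny_n$ with $W_n>0$ and a constant $a>0$ such that $\langle\vv x,\bK\vv x\rangle\ge a\|\vv x\|^2$ in the associated norm. As $\rho(\bH\bB)<1$, there are also a norm $\|\cdot\|_*\ge\|\cdot\|$ and a number $\xi\in(0,1)$ with $\|\bH\bB\vv x\|_*\le\xi\|\vv x\|_*$.

Write $\varepsilon=\varepsilon_k$ and define
\begin{gather*}
\vv x^k=\vv b^k-\vv b^\star,\qquad\vv y^k=\vv T^k-\vv T^\star,\qquad\vv z^k=\vv y^k-\bK\vv x^k,\\
\vv\Delta=\vv x^{k+1}-\vv x^k,\qquad\vv f=\vv y^k-\bK\vv x^{k+1}=\vv z^k-\bK\vv\Delta .
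\end{gather*}
By \eqref{E:upd}, $\vv y^{k+1}=\bH\bB\vv y^k+\bH\vv x^{k+1}$. Since $\bK=\bH+\bH\bB\bK$, this gives $\vv z^{k+1}=\bH\bB\vv f$. Together with Young's inequality, we obtain
\begin{equation}\label{E:z}
\|\vv z^{k+1}\|_*\le\xi\|\vv f\|_*,\qquad\|\vv f\|_*^2\le\xi^{-1}\|\vv z^k\|_*^2+C\|\vv\Delta\|^2,
\end{equation}
where $C>0$ does not depend on $k$ or $\varepsilon$.

By \eqref{E:tau}, $\varepsilon(\tau_n-T_n^\star)=\Delta_n+\varepsilon y_n^k$. As $\phi_n$ is decreasing, $x_n^{k+1}(\Delta_n+\varepsilon y_n^k)\le0$. Summing with the weights $2W_n$ gives
\[
\|\vv x^{k+1}\|^2-\|\vv x^k\|^2+\|\vv\Delta\|^2
\le-2\varepsilon\langle\vv x^{k+1},\bK\vv x^{k+1}+\vv f\rangle
\le-\varepsilon a\|\vv x^{k+1}\|^2+\frac\varepsilon a\|\vv f\|_*^2 .
\]
Put $V_k=\|\vv x^k\|^2+\|\vv z^k\|_*^2/(C\xi)$. Eliminating $\|\vv\Delta\|^2$ by the second inequality in \eqref{E:z} yields
\[
(1+\varepsilon a)\|\vv x^{k+1}\|^2+\Big(\frac1C-\frac\varepsilon a\Big)\|\vv f\|_*^2\le V_k .
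\]
Since $\xi<1$, there is an $\bar\varepsilon>0$ such that $1/C-\varepsilon/a\ge(1+\varepsilon a)\xi/C$ for all $\varepsilon\le\bar\varepsilon$. For such steps, the first inequality in \eqref{E:z} gives
\[
(1+a\varepsilon_k)V_{k+1}\le V_k .
\]
Thus $V_k\to0$ under either step-size rule, and geometrically so for a constant step. Hence $\vv b^k\to\vv b^\star$, $\vv T^k\to\vv T^\star$ and $\vv p^k\to\vv p^\star$, again geometrically for a constant step. Finally, $\tau_n=\phi_n^{-1}(b_n^{k+1})\to T_n^\star$, so $\vv\alpha^k\to\vv\alpha^\star$. The limit is the cooperative optimum by Proposition~\ref{P:main}(b). \hfill$\square$

\end{document}
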